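# Relaxed viscosity methods with random errors: exact convergence criteria in uniformly convex and 2-uniformly smooth Banach spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the relaxed viscosity method of Ceng, Al-Otaibi, Ansari and Latif, which approximates a common solution of a system of variational inequalities, a fixed point problem for countably many nonexpansive mappings and an accretive inclusion. We allow conditionally unbiased random errors with prescribed $p$th moment bounds, $p\ge1$, or sub-Gaussian bounds. We assume that a common solution exists and that the resolvent parameters are bounded away from zero. In every nonzero uniformly convex and 2-uniformly smooth space, we determine exactly which weights and error levels guarantee strong convergence for all admissible problems, both almost surely and in probability. We do the same in infinite-dimensional $L_s$ spaces, $1<s<2$, for problems whose forward steps are averaged. The error-free case contains the original convergence theorem under weaker hypotheses.

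## 1 Introduction

Anchoring is a standard way to make a fixed point iteration converge in norm. It goes back to Halpern [1], and Moudafi [2] replaced the fixed anchor by a contraction $f$. Ceng, Al-Otaibi, Ansari and Latif [3] applied this idea to three problems at once through the scheme

$$
\begin{cases}
y_n=\sigma_nx_n+(1-\sigma_n)J_{r_n}Gx_n,\\
x_{n+1}=\alpha_nf(y_n)+\beta_nx_n+\gamma_nW_ny_n+\delta_nJ_{r_n}Gy_n.
\end{cases}\tag{1.1}
$$

Here $G$ encodes a system of variational inequalities, $W_n$ is built from a sequence of nonexpansive mappings, and $J_r$ is the resolvent of an accretive operator. Their main result [3, Theorem 4.1] gives strong convergence in uniformly convex and 2-uniformly smooth spaces. Besides $\alpha_n\to0$ and $\sum\alpha_n=\infty$, it requires exact evaluations, constant $\beta_n$, weights $\gamma_n,\delta_n,\sigma_n$ bounded away from $0$ and $1$, and conditions on differences of consecutive parameters.

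For exact evaluations, Aoyama and Toyoda [4] proved a general theorem without difference conditions. It concerns strongly nonexpansive sequences satisfying the NST condition (I), a requirement that in general fails when the weight of an operator tends to zero. Deterministic errors in anchored methods are usually assumed to be summable or $o(\alpha_n)$; see [5, 6].

For random errors, Bravo and Contreras [7], Pischke and Powell [8] and Diakonikolas [9] estimate residuals of Halpern-type methods in normed spaces. Iiduka [10] studies a mini-batch Halpern method in Euclidean space. Almost sure strong convergence has been proved for smooth convex minimization in Hilbert spaces by Kassing, Weissmann and Döring [11] and by Colao and Foglia [12], under sufficient conditions of summability type.

The purpose of this paper is to find the exact conditions for (1.1). Errors may enter both lines of the scheme and both forward steps inside $G$. Section 4 gives sufficient conditions for convergence, almost surely and in probability, in uniformly convex spaces with a uniformly Gâteaux differentiable norm. The conditions on the errors depend on the smoothness exponent of the space. Section 5 proves that they are necessary for convergence on all admissible problems in the spaces of [3, Theorem 4.1], and in infinite-dimensional $L_s$, $1<s<2$. As in [3], we assume throughout that the problem is consistent and that $\inf r_n>0$.

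## 2 Preliminaries

Throughout, $X$ is a real uniformly convex Banach space with a uniformly Gâteaux differentiable norm. Its normalized duality mapping $J$ is single-valued and norm-to-weak\* uniformly continuous on bounded sets. We fix $s\in[1,2]$ such that, for some $c_0>0$,

$$
\rho_X(t):=\sup\Big\{\tfrac12(\|x+y\|+\|x-y\|)-1:\|x\|=1,\ \|y\|=t\Big\}\le c_0t^s\qquad(t>0).
$$

The choice $s=1$ is always possible, and $s=2$ means that $X$ is 2-uniformly smooth. For $1<s\le2$, the space $L_s$ has exponent $s$.

A retraction $Q$ defined on $X$ is *sunny* if $Q(Qx+t(x-Qx))=Qx$ for all $t\ge0$. A mapping $K$ is *averaged* if $K=(1-\theta)I+\theta N$ with $N$ nonexpansive and $\theta\in(0,1)$. It is *firmly nonexpansive* if $\|Kx-Ky\|^2\le\langle x-y,J(Kx-Ky)\rangle$. Sunny nonexpansive retractions and resolvents $J_r=(I+rA)^{-1}$ of accretive operators are firmly nonexpansive, and $\operatorname{Fix}(J_r)=A^{-1}0$.

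**Lemma 2.1** ([13, 14]; see also [4, Lemma 2.3] and [3, Lemma 2.10]). *Let $N:X\to X$ be nonexpansive with a fixed point. There is a unique sunny nonexpansive retraction $Q$ of $X$ onto $\operatorname{Fix}(N)$. For every $u\in X$, the solution of $w_t=tu+(1-t)Nw_t$ converges to $Qu$ as $t\downarrow0$, and $\langle u-Qu,J(z-Qu)\rangle\le0$ for all $z\in\operatorname{Fix}(N)$.*

The triangle inequality gives $\|b-w_t\|\le\|b-u\|+t^{-1}\|b-Nb\|$ for every $b\in X$. Hence

$$
b_j-Nb_j\to0\quad\Longrightarrow\quad\limsup_j\big(\|b_j-Qu\|-\|b_j-u\|\big)\le0.\tag{2.1}
$$

**Lemma 2.2** [15]. *If finitely or countably many nonexpansive self-mappings of $X$ have a common fixed point, then every convex combination of them with positive weights is nonexpansive and has exactly their common fixed points as its fixed points.*

We use uniform convexity in the following form. If $\{a_j\}$ is bounded, $\|b_j\|\le\|a_j\|$ and $\theta\in(0,1)$, then

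$$
\|a_j\|-\|(1-\theta)a_j+\theta b_j\|\to0\quad\Longrightarrow\quad a_j-b_j\to0.\tag{2.2}
$$

**Lemma 2.3** (cf. [16]). *Let the mappings $K_j$ be firmly nonexpansive, or all equal to one averaged mapping. If $\{u_j-v_j\}$ is bounded and $\|u_j-v_j\|-\|K_ju_j-K_jv_j\|\to0$, then $(u_j-v_j)-(K_ju_j-K_jv_j)\to0$.*

*Proof.* The averaged case follows directly from (2.2). In the other case, $a_j=u_j-v_j$ and $b_j=K_ju_j-K_jv_j$ satisfy $\|b_j\|\le\|(a_j+b_j)/2\|\le\|a_j\|$, so (2.2) applies again. ∎

In place of the squared norm we use

$$
\psi(v)=\sqrt{1+\|v\|^2}-1,\qquad\psi'(v)=\frac{Jv}{\sqrt{1+\|v\|^2}}.
$$

This function is convex, 1-Lipschitz and increasing in $\|v\|$, with $\psi(0)=0$. On bounded sets, $\|v\|$ is a uniformly continuous function of $\psi(v)$.

**Lemma 2.4.** *Put $c_X=2c_0+2$. For $1\le\nu\le s$ and $v,e\in X$,*

$$
0\le\psi(v+e)-\psi(v)-\langle e,\psi'(v)\rangle\le c_X\|e\|^\nu.
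$$

*Proof.* By convexity, the middle expression lies between $0$ and $D=\psi(v+e)+\psi(v-e)-2\psi(v)$. We have $D\le2\|e\|$, which suffices if $\|e\|\ge1$. The second derivative of $\sqrt{1+t^2}$ is at most $1$. So, for $t=\|v\|>0$,

$$
D\le\frac{t}{\sqrt{1+t^2}}\,2t\rho_X(\|e\|/t)+\|e\|^2\le2c_0\|e\|^s+\|e\|^2.
$$

The last bound also holds for $v=0$, and it suffices if $\|e\|\le1$. ∎

For the rest of this section, let $\{\alpha_n\}\subset[0,1]$ satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Put

$$
\tau_n=\sum_{k<n}\alpha_k,\qquad I_m=\{n:m\le\tau_n<m+1\},\qquad H(n,h)=\{k\ge n:\tau_k<\tau_n+h\}.
$$

The blocks $I_m$ are nonempty finite intervals of integers. The sums $\sum_{n\in I_m}\alpha_n$ are at most $2$ and tend to $1$. Also $\sum_{k\in H(n,h)}\alpha_k\to h$ as $n\to\infty$.

Call a scalar or vector sequence $\{\zeta_n\}$ *negligible* if

$$
\max\Big\{\Big\|\sum_{n\in H}\zeta_n\Big\|:H\text{ is a subinterval of }I_m\Big\}\to0\qquad(m\to\infty).\tag{2.3}
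$$

This is a condition of the kind used by Kushner and Clark [17]. Negligible sequences tend to zero and form a linear space. The next lemma is a variant of Xu's recursion lemma [5].

**Lemma 2.5.** *Let $0<c\le1$, $M\ge0$, and let $\{\zeta_n\}$ be a negligible real sequence. If $t_{n+1}\le(1-c\alpha_n)t_n+M\alpha_n+\zeta_n$ for all $n$, then $\limsup t_n\le M/c$.*

*Proof.* After subtracting $M/c$ from $t_n$, we may assume $M=0$. Let $k_m=\min I_m$, and let $\eta_m$ be the maximum in (2.3). Iterate the inequality from $k_m$ to $n\in I_m$. The coefficients of the $\zeta_k$ increase with $k$ and lie in $[0,1]$, so Abel summation gives

$$
t_{n+1}\le t_{k_m}^+\prod_{k=k_m}^n(1-c\alpha_k)+\eta_m.
$$

In particular, $t_{k_{m+1}}^+\le e^{-c/2}t_{k_m}^++\eta_m$ for large $m$. Thus $t_{k_m}^+\to0$, and the displayed bound finishes the proof. ∎

Random vectors are assumed strongly measurable. For $1\le p<\infty$, we say that $Z$ has *$p$-size at most $\varepsilon$ given $\mathcal G$* if $\mathbb E(\|Z\|^p\mid\mathcal G)\le\varepsilon^p$. We reserve $p=\infty$ for the sub-Gaussian condition

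$$
\mathbb E(\|Z\|^k\mid\mathcal G)\le(\sqrt k\,\varepsilon)^k\qquad(k=1,2,\dots),
$$

which holds in particular if $\|Z\|\le\varepsilon$.

Given $p\in[1,\infty]$ and numbers $\varepsilon_n\ge0$, put

$$
\nu=\min\{p,s\},\qquad\Lambda_m=\sum_{n\in I_m}\varepsilon_n^2.
$$

We consider three conditions, with the convention $\exp(-c/0)=0$:

- **(E1)** $\sum_{n\in I_m}\varepsilon_n^\nu\to0$ as $m\to\infty$.
- **(E2)** $\sum_m\exp(-c/\Lambda_m)<\infty$ for every $c>0$.
- **(E3)** $\sum_n\varepsilon_n^p<\infty$ if $p<\infty$ (no requirement if $p=\infty$).

All three follow from $\sum\varepsilon_n^\nu<\infty$. Conditions (E2) and (E3), and the following lemma, are modelled on the classical strong law criteria of Prokhorov [18] and of Fuk and Nagaev [19].

**Lemma 2.6.** *Let $\{\mathcal G_n\}$ be a filtration. Let $Y_n$ be real, $\mathcal G_{n+1}$-measurable and of $p$-size at most $\varepsilon_n$ given $\mathcal G_n$. Under (E2) and (E3), the sequence $Y_n-\mathbb E(Y_n\mid\mathcal G_n)$ is almost surely negligible.*

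*Proof.* It suffices to estimate sums over initial segments of $I_m$. Write $\mathbb E_n=\mathbb E(\cdot\mid\mathcal G_n)$.

Suppose $p=\infty$. The centered variables have size at most $2\varepsilon_n$. By [20, Proposition 2.5.2], there is an absolute constant $L$ such that

$$
\mathbb E_n\exp\big(t(Y_n-\mathbb E_nY_n)\big)\le\exp(Lt^2\varepsilon_n^2)\qquad(t\in\mathbb R).
$$

By the maximal inequality for positive supermartingales, some initial sum in $I_m$ exceeds $c$ in absolute value with probability at most $2\exp(-c^2/(4L\Lambda_m))$. Now apply (E2) and the Borel–Cantelli lemma.

Suppose $p<\infty$. The numbers $\pi_m=\sum_{n\in I_m}\varepsilon_n^p$ are summable, so we need only consider blocks with $0<\pi_m\le1$. For $n\in I_m$, put

$$
\ell_m=\pi_m^{1/(2p)},\qquad Y_n'=Y_n\mathbf 1_{\{|Y_n|\le\ell_m\}},\qquad Y_n''=Y_n-Y_n'.
$$

Since $\mathbb P(Y_n''\ne0\mid\mathcal G_n)\le\varepsilon_n^p\pi_m^{-1/2}$, two or more of the $Y_n''$ in $I_m$ are nonzero with probability at most $\pi_m$. Also $Y_n\to0$ almost surely by (E3). Hence $\sum_{n\in I_m}|Y_n''|\to0$ almost surely. Moreover,

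$$
\sum_{n\in I_m}\mathbb E_n|Y_n''|\le\ell_m^{1-p}\pi_m\le\pi_m^{1/2}\to0.
$$

Freedman's inequality [21] states that a martingale starting at $0$, with increments bounded by $b$ and total conditional variance at most $v$, leaves $(-c,c)$ with probability at most $2\exp(-c^2/(2v+2bc))$. Apply it to the increments $Y_n'-\mathbb E_nY_n'$, $n\in I_m$, with $b=2\ell_m$ and $v=\Lambda_m+\pi_m$. The resulting bound is at most

$$
2e^{-c^2/(6\Lambda_m)}+2e^{-c^2/(6\pi_m)}+2e^{-c/(12\ell_m)}.
$$

The first term is summable by (E2), and the others are $O(\pi_m)$. The Borel–Cantelli lemma completes the proof. ∎

**Lemma 2.7.** *Let $e_n$ be an $X$-valued $\mathcal G_{n+1}$-measurable vector with mean zero and $p$-size at most $\varepsilon_n$ given $\mathcal G_n$. Let $g_n$ be a $\mathcal G_n$-measurable vector, and put $\xi_n=\psi(g_n+e_n)-\psi(g_n)$. Then*

$$
|\xi_n|\le\|e_n\|,\qquad0\le\mathbb E(\xi_n\mid\mathcal G_n)\le2c_X\varepsilon_n^\nu.\tag{2.4}
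$$

*Under (E1)–(E3), the sequence $\{e_n\}$ is almost surely negligible, and so is $\{c_n\xi_n\}$ for each nonrandom $\{c_n\}\subset[0,1]$.*

*Proof.* Approximating $g_n$ by simple functions and using dominated convergence, we get $\mathbb E_n\langle e_n,\psi'(g_n)\rangle=0$. Jensen's inequality gives $\mathbb E_n\|e_n\|^\nu\le2\varepsilon_n^\nu$. So (2.4) follows from Lemma 2.4.

The centered part of $c_n\xi_n$ is almost surely negligible by Lemma 2.6, and its conditional mean is negligible by (2.4) and (E1). Finally, take $c_n=1$ and $g_n=\sum_{k\in I_m,\,k<n}e_k$ for $n\in I_m$. Initial sums of the $\xi_n$ telescope to $\psi$ of the initial sums of the $e_n$. Thus $\{e_n\}$ is almost surely negligible. ∎

## 3 Formulations

We call the following data an *admissible problem*.

1. A nonempty closed convex set $C\subset X$ with a sunny nonexpansive retraction $\Pi:X\to C$.
2. An accretive operator $A$ with $\overline{D(A)}\subset C\subset\bigcap_{r>0}R(I+rA)$.
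3. Mappings $B_1,B_2:C\to X$ and numbers $\mu_1,\mu_2>0$ such that the forward steps $K_i=I-\mu_iB_i$ are averaged.
4. Nonexpansive mappings $T_k:C\to C$, $k\ge0$, and a contraction $f:C\to C$ with coefficient $\rho\in(0,1)$.

With $G=\Pi K_1\Pi K_2$, we also require

$$
F:=F_1\cap F_2\ne\emptyset,\qquad F_1=\bigcap_k\operatorname{Fix}(T_k),\qquad F_2=\operatorname{Fix}(G)\cap A^{-1}0.
$$

By [3, Lemma 3.2], $x^*\in\operatorname{Fix}(G)$ exactly when $x^*$ and $y^*=\Pi K_2x^*$ solve the system

$$
\langle\mu_1B_1y^*+x^*-y^*,J(x-x^*)\rangle\ge0,\qquad
\langle\mu_2B_2x^*+y^*-x^*,J(x-y^*)\rangle\ge0\qquad(x\in C).
$$

Every problem in [3, Theorem 4.1] is admissible. There $B_i$ is inverse strongly accretive with a constant $b_i$, and $0<\mu_i<b_i/\kappa^2$, where $\kappa$ is the 2-uniform smoothness constant. The mapping $I-(b_i/\kappa^2)B_i$ is nonexpansive by [3, Lemma 2.8], so $K_i$ is averaged.

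All parameters are nonrandom, and our standing requirements are

$$
\alpha_n,\beta_n,\gamma_n,\delta_n,\sigma_n\in[0,1],\quad\alpha_n+\beta_n+\gamma_n+\delta_n=1,\quad\lambda_n\in(0,1),\quad r:=\inf_nr_n>0.\tag{3.1}
$$

The $W$-mappings are defined as in [3]:

$$
U_{n,n+1}=I,\qquad U_{n,k}=\lambda_kT_kU_{n,k+1}+(1-\lambda_k)I\quad(0\le k\le n),\qquad W_n=U_{n,0}.
$$

For $x,e,e'\in X$, put

$$
S_n(x;e,e')=J_{r_n}\Pi\big(K_1\Pi(K_2\Pi x+e)+e'\big),\qquad S_nx=S_n(x;0,0)=J_{r_n}G\Pi x.
$$

Starting from $x_0\in C$, the method with errors is

$$
\begin{cases}
u_n=S_n(x_n;e_{n,1},e_{n,2}),\\
y_n=\sigma_nx_n+(1-\sigma_n)u_n+e_{n,3},\\
v_n=S_n(y_n;e_{n,4},e_{n,5}),\\
x_{n+1}=\alpha_nf(\Pi y_n)+\beta_nx_n+\gamma_nW_n\Pi y_n+\delta_nv_n+e_{n,6}.
\end{cases}\tag{3.2}
$$

The additional retractions are needed because errors can move a point out of $C$. When all errors vanish, (3.2) is exactly (1.1).

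The errors are *of class $(p,\{\varepsilon_n\})$* if, for some filtration $\{\mathcal F_k\}$, each $e_{n,j}$ is $\mathcal F_{6n+j}$-measurable and has mean zero and $p$-size at most $\varepsilon_n$ given $\mathcal F_{6n+j-1}$. Independence is not assumed.

Define

$$
N_1=\sum_{k\ge0}2^{-k-1}T_k\Pi,\qquad N_2=\tfrac12(G\Pi+J_r\Pi),\qquad R_i(x)=\|x-N_ix\|.
$$

By Lemma 2.2, the fixed point sets of $N_1$, $N_2$ and $(N_1+N_2)/2$ are $F_1$, $F_2$ and $F$. Let $Q_1,Q_2,Q$ be the sunny nonexpansive retractions onto these sets. Let $q$ be the fixed point of the contraction $Qf$. By Lemma 2.1,

$$
q\in F,\qquad\langle q-f(q),J(q-z)\rangle\le0\quad(z\in F).\tag{3.3}
$$

This determines $q$: adding the inequalities for two solutions $q,q'$ gives $(1-\rho)\|q-q'\|^2\le0$.

**Lemma 3.1.** *Let $\{b_j\}\subset X$ be bounded and let $n_j\to\infty$.*

*(a) If $\|b_j-q\|-\|W_{n_j}\Pi b_j-q\|\to0$, then $W_{n_j}\Pi b_j-b_j\to0$ and $R_1(b_j)\to0$.*

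*(b) If $\|b_j-q\|-\|S_{n_j}b_j-q\|\to0$, then $S_{n_j}b_j-b_j\to0$ and $R_2(b_j)\to0$.*

*Proof.* (a) Since $\|W_{n_j}\Pi b_j-q\|\le\|\Pi b_j-q\|\le\|b_j-q\|$, Lemma 2.3 gives $\Pi b_j-b_j\to0$. So we may assume $b_j\in C$.

The nonnegative numbers $d_{j,k}=\|b_j-q\|-\|U_{n_j,k}b_j-q\|$ satisfy $d_{j,k}\ge\lambda_kd_{j,k+1}$. Hence $d_{j,k}\to0$ for each fixed $k$. By (2.2), $T_kU_{n_j,k+1}b_j-b_j\to0$, and therefore $U_{n_j,k}b_j-b_j\to0$, for each $k$. The case $k=0$ is the first assertion. Together these limits give $T_kb_j-b_j\to0$. Since $\|T_kb_j-b_j\|\le2\|b_j-q\|$, dominated convergence gives $R_1(b_j)\to0$.

(b) Apply $\Pi,K_2,\Pi,K_1,\Pi,J_{r_{n_j}}$ successively to the pair $(b_j,q)$. The distance never increases, so its loss at each stage tends to zero. By Lemma 2.3, each stage changes the difference of the two points by $o(1)$. Thus $g_j=G\Pi b_j$ and $w_j=J_{r_{n_j}}g_j$ satisfy $g_j-b_j\to0$ and $w_j-b_j\to0$. The resolvent identity

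$$
w_j=J_r\big(w_j+(r/r_{n_j})(g_j-w_j)\big)
$$

gives $\|J_rg_j-w_j\|\le\|g_j-w_j\|\to0$. Since $\|J_r\Pi b_j-J_rg_j\|\le\|b_j-g_j\|$, we obtain $R_2(b_j)\to0$. ∎

## 4 Relaxed viscosity algorithms with errors and their convergence

The weights with which step $n$ acts on the two parts of the problem are

$$
a_{1,n}=\gamma_n,\qquad a_{2,n}=\delta_n+\gamma_n(1-\sigma_n).
$$

**Assumption 4.1.**

(i) $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

(ii) For $i=1,2$ and every $h>0$, $\ \sum_{k\in H(n,h)}a_{i,k}\to\infty$ as $n\to\infty$.

Given (i), condition (ii) holds whenever $\alpha_n=o(\min\{\gamma_n,\delta_n\})$. It also allows the two parts to be used at different steps, with unbounded gaps between uses.

**Theorem 4.1.** *Let $X$ be uniformly convex with a uniformly Gâteaux differentiable norm and $\rho_X(t)\le c_0t^s$, where $1\le s\le2$. Consider an admissible problem and parameters satisfying (3.1) and Assumption 4.1. Let $\{x_n\}$ be generated by (3.2) with errors of class $(p,\{\varepsilon_n\})$, $1\le p\le\infty$, and let $q$ solve (3.3).*

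*(a) If (E1)–(E3) hold, then $\|x_n-q\|\to0$ almost surely.*

*(b) If (E1) holds, then $\|x_n-q\|\to0$ in probability.*

*Proof.* We first choose countably many nonrandom comparison points. For $i=1,2$, the mapping $QQ_i$ is nonexpansive with fixed point set $F$. For $t\in\{1/2,1/3,\dots\}$, define

$$
w_{i,t}=tf(q)+(1-t)QQ_iw_{i,t},\qquad z_{i,t}=Q_iw_{i,t}\in F_i,\qquad q_{i,t}=Qz_{i,t}\in F.
$$

By Lemma 2.1, $w_{i,t}\to Qf(q)=q$ as $t\to0$, and hence $q_{i,t}\to q$.

**Step 1: basic estimates.** Fix $z\in F_1\cup F_2$ and write $V(x)=V_z(x)=\psi(x-z)$. Put $\bar x_{n+1}=x_{n+1}-e_{n,6}$ and

$$
\xi_{n,3}=V(y_n)-V(y_n-e_{n,3}),\qquad\xi_{n,6}=V(x_{n+1})-V(\bar x_{n+1}).
$$

If $z\in F_2$, also put

$$
g_{n,1}=K_2\Pi x_n-K_2z,\qquad g_{n,2}=K_1\Pi(K_2\Pi x_n+e_{n,1})-K_1\Pi K_2z.
$$

By nonexpansiveness,

$$
\|g_{n,1}\|\le\|x_n-z\|,\qquad\|g_{n,2}\|\le\|g_{n,1}+e_{n,1}\|,\qquad\|u_n-z\|\le\|g_{n,2}+e_{n,2}\|.
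$$

Define $g_{n,4},g_{n,5}$ in the same way from $y_n$ and $e_{n,4}$. Set $\xi_{n,j}=\psi(g_{n,j}+e_{n,j})-\psi(g_{n,j})$ for $j=1,2,4,5$. Then

$$
\begin{aligned}
D_{n,1}&:=V(x_n)+\xi_{n,1}+\xi_{n,2}-V(u_n)\ge0&&(z\in F_2),\\
D_{n,2}&:=V(y_n)+\xi_{n,4}+\xi_{n,5}-V(v_n)\ge0&&(z\in F_2),\\
D_{n,3}&:=V(y_n)-V(W_n\Pi y_n)\ge0&&(z\in F_1).
\end{aligned}
$$

Below, $\zeta_n$ denotes a sum $\sum_jc_{n,j}\xi_{n,j}$ with nonrandom coefficients in $[0,1]$, which may differ between inequalities. Under (E1)–(E3), each such sequence is almost surely negligible, by Lemma 2.7 with $\mathcal G_n=\mathcal F_{6n+j-1}$.

For $z\in F_2$, convexity gives

$$
V(y_n)\le V(x_n)-(1-\sigma_n)D_{n,1}+\zeta_n.\tag{4.1}
$$

Take $z=q$ and put $\theta_n=\langle f(q)-q,\psi'(\bar x_{n+1}-q)\rangle$, so that $|\theta_n|\le\|f(q)-q\|$. The subgradient inequality and convexity give

$$
V_q(\bar x_{n+1})\le\alpha_n\psi(f(\Pi y_n)-f(q))+\beta_nV_q(x_n)+\gamma_nV_q(W_n\Pi y_n)+\delta_nV_q(v_n)+\alpha_n\theta_n.
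$$

Since $\psi(f(\Pi y_n)-f(q))\le\rho V_q(y_n)$, we obtain

$$
V_q(x_{n+1})\le(1-(1-\rho)\alpha_n)V_q(x_n)+\alpha_n\theta_n+\zeta_n.\tag{4.2}
$$

Assume (E1)–(E3) until the end of Step 5. We will use only $z=q$, $z=z_{i,t}$ and $z=q_{i,t}$, and finitely many sequences $\zeta_n$ for each point. Fix an outcome in the event of probability one on which all these sequences, and the six sequences $\{e_{n,j}\}_n$, are negligible. In particular, $e_{n,j}\to0$ and $\xi_{n,j}\to0$.

By (4.2) and Lemma 2.5, $\{x_n\}$ is bounded. So are $u_n,y_n,v_n,W_n\Pi y_n$ and $f(\Pi y_n)$. Let $M$, depending on $z$ and the outcome, bound $V_z$ at all these points. For $z\in F$, convexity and (4.1) give

$$
V_z(x_{n+1})\le V_z(x_n)-d_n(z)+M\alpha_n+\zeta_n,\tag{4.3}
$$

where

$$
d_n(z)=(\gamma_n+\delta_n)(1-\sigma_n)D_{n,1}+\delta_nD_{n,2}+\gamma_nD_{n,3}\ge0.
$$

For $z\in F_i$, we have the weaker estimate

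$$
V_z(x_{n+1})\le V_z(x_n)+M(\alpha_n+a_{3-i,n})+\zeta_n.\tag{4.4}
$$

For $i=1$, this follows from $V(v_n)\le M$ and $V(W_n\Pi y_n)\le V(x_n)+(1-\sigma_n)M+\xi_{n,3}$. For $i=2$, it follows from $V(W_n\Pi y_n)\le M$ and $V(v_n)\le V(x_n)+\zeta_n$.

**Step 2: consequences of a small decrease.** In this step $z=q$, and we write $d_n=d_n(q)$. We have $u_n-S_nx_n\to0$ and $v_n-S_ny_n\to0$. Along any sequence of indices tending to infinity, Lemma 3.1 therefore gives

$$
\begin{aligned}
D_{n,1}\to0&\ \Longrightarrow\ u_n-x_n\to0,\quad R_2(x_n)\to0,\\
D_{n,2}\to0&\ \Longrightarrow\ v_n-y_n\to0,\quad R_2(y_n)\to0,\\
D_{n,3}\to0&\ \Longrightarrow\ W_n\Pi y_n-y_n\to0,\quad R_1(y_n)\to0.
\end{aligned}
$$

Also, $(1-\sigma_n)D_{n,1}\to0$ implies $y_n-x_n\to0$, because every subsequence has a further subsequence on which one of the two factors tends to zero.

Put $P_n=(1-\sigma_n)D_{n,1}+D_{n,3}$ and $P_n'=(1-\sigma_n)D_{n,1}+D_{n,2}$. Since the $R_i$ are Lipschitz,

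$$
\begin{aligned}
P_n\to0&\ \Longrightarrow\ W_n\Pi y_n-x_n\to0,\quad R_1(x_n)\to0,\\
P_n'\to0&\ \Longrightarrow\ v_n-x_n\to0,\quad R_2(x_n)\to0.
\end{aligned}
$$

Thus, for each $\eta>0$, there is $c>0$ with the following properties for all large $n$. If $R_1(x_n)>\eta$, then $P_n\ge c$. If $R_2(x_n)>\eta$, then $D_{n,1}\ge c$ and $P_n'\ge c$. As $d_n=\gamma_nP_n+\delta_nP_n'$, we conclude that, for large $n$,

$$
R_i(x_n)>\eta\quad\Longrightarrow\quad d_n\ge c\,a_{i,n}\qquad(i=1,2).\tag{4.5}
$$

Next,

$$
x_{n+1}-x_n=\alpha_n(f(\Pi y_n)-x_n)+\gamma_n(W_n\Pi y_n-x_n)+\delta_n(v_n-x_n)+e_{n,6}.\tag{4.6}
$$

Applying the same subsequence argument to $\gamma_nP_n$ and $\delta_nP_n'$, we get

$$
n_j\to\infty,\ d_{n_j}\to0\quad\Longrightarrow\quad x_{n_j+1}-x_{n_j}\to0.\tag{4.7}
$$

**Step 3: selection of short intervals.** We claim that

$$
\sum_{n\in I_m}\alpha_n\theta_n^+\to0.\tag{4.8}
$$

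Suppose not. Since $\theta_n$ is bounded, there is $\epsilon>0$ such that $E_m=\{n\in I_m:\theta_n>\epsilon\}$ satisfies $\sum_{n\in E_m}\alpha_n\ge\epsilon$ for infinitely many $m$.

By the norm-to-weak\* uniform continuity of $J$ on bounded sets, we can fix $t$ so small that, for all $n$ and $i=1,2$,

$$
\big|\langle f(q)-q_{i,t},J(x_n-w_{i,t})\rangle-\langle f(q)-q,J(x_n-q)\rangle\big|\le\epsilon/2.\tag{4.9}
$$

We now omit the subscript $t$. For $z\in\{q,q_1,q_2\}$, use the terms of (4.3) to define

$$
\Delta_n(z)=V_z(x_n)-V_z(x_{n+1})+M\alpha_n+\zeta_n\ge0.
$$

Then $\Delta_n:=\Delta_n(q)+\Delta_n(q_1)+\Delta_n(q_2)\ge d_n$. By telescoping, there is $L$ such that $\sum_{n\in I_m}\Delta_n\le L$ for all $m$.

Fix $h\in(0,1]$. For $n\in I_m$, we have $H(n,h)\subset I_m\cup I_{m+1}$. For each $k$, the sum of $\alpha_n$ over those $n$ with $k\in H(n,h)$ is at most $h+\alpha_k$. Changing the order of summation gives, for large $m$,

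$$
\sum_{n\in I_m}\alpha_n\sum_{k\in H(n,h)}\Delta_k\le4Lh.
$$

So, for infinitely many $m$, some $n\in E_m$ satisfies $\sum_{k\in H(n,h)}\Delta_k\le4Lh/\epsilon$. Take $h=1/j$ and use Assumption 4.1. We obtain indices $n_j\to\infty$ and intervals $H_j=H(n_j,1/j)$ with

$$
\theta_{n_j}>\epsilon,\qquad\sum_{k\in H_j}(\alpha_k+\Delta_k)\to0,\qquad\sum_{k\in H_j}a_{i,k}\ge1\quad(i=1,2).\tag{4.10}
$$

Each $H_j$ meets at most two blocks. Hence sums of a negligible sequence over subintervals of $H_j$ tend to zero.

**Step 4: an approximate common solution in each interval.** By (4.5), (4.10) and a diagonal argument, there are positive numbers $\eta_j\to0$ such that

$$
\sum_{k\in H_j,\ R_i(x_k)>\eta_j}a_{i,k}\to0\qquad(i=1,2).\tag{4.11}
$$

Call $k\in H_j$ *$i$-good* if $R_i(x_k)\le\eta_j$. By (4.10) and (4.11), both kinds of good index exist for large $j$. After passing to a subsequence, there is a fixed $i$ such that the first $i$-good index $k_j'$ is at most the first $(3-i)$-good index $k_j$. Let $l_j$ be the last $i$-good index not exceeding $k_j$.

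The possibly empty intervals $[n_j,k_j')$ and $[l_j+1,k_j)$ contain no good index of either kind. By (4.10) and (4.11), the sums of $\alpha_k+\gamma_k+\delta_k$ over them tend to zero. By (4.6), the displacement of the iterates across each of them also tends to zero. In addition, $x_{l_j+1}-x_{l_j}\to0$ by (4.7). Thus $x_{k_j'}-x_{n_j}\to0$ and $x_{k_j}-x_{l_j}\to0$. It follows that

$$
R_i(x_{n_j})\to0,\qquad R_1(x_{k_j})+R_2(x_{k_j})\to0,\qquad\sum_{n_j\le k<k_j}a_{3-i,k}\to0,\tag{4.12}
$$

where the last limit comes from (4.11) and the definition of $k_j$.

**Step 5: conclusion of (a).** We have

$$
\begin{aligned}
\|x_{n_j}-q_i\|&\le\|x_{k_j}-q_i\|+o(1)\\
&\le\|x_{k_j}-z_i\|+o(1)\\
&\le\|x_{n_j}-z_i\|+o(1)\\
&\le\|x_{n_j}-w_i\|+o(1).
\end{aligned}
$$

The first inequality follows by summing the definition of $\Delta_k(q_i)$ over $[n_j,k_j)$ and using (4.10). The other three use (4.12). The second is (2.1) for $(N_1+N_2)/2$, since $q_i=Qz_i$. The third follows by summing (4.4) with $z=z_i$. The fourth is (2.1) for $N_i$, since $z_i=Q_iw_i$.

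On the other hand, $w_i-q_i=t(f(q)-q_i)$, so

$$
\|x_{n_j}-q_i\|^2\ge\|x_{n_j}-w_i\|^2+2t\langle f(q)-q_i,J(x_{n_j}-w_i)\rangle.
$$

Therefore the last pairing has upper limit at most $0$. By (4.9),

$$
\limsup_j\langle f(q)-q,J(x_{n_j}-q)\rangle\le\epsilon/2.
$$

By (4.7), $\bar x_{n_j+1}-x_{n_j}\to0$, so the same bound holds with $\bar x_{n_j+1}$ in place of $x_{n_j}$. The denominator in $\psi'$ is at least $1$, and hence $\limsup_j\theta_{n_j}\le\epsilon/2$. This contradicts (4.10) and proves (4.8).

Thus $\{\alpha_n\theta_n^+\}$ is negligible. Lemma 2.5, applied to (4.2) with $M=0$, gives $x_n\to q$.

**Step 6: proof of (b).** Assume only (E1). Taking expectations in (4.2), and using (2.4) and Lemma 2.5, we get $\sup_n\mathbb E\|x_n\|<\infty$.

Suppose that $\mathbb P(\|x_{n_j}-q\|>\epsilon)>\epsilon$ for some $\epsilon>0$ and indices $n_j\to\infty$, with $n_j\in I_{m_j}$. By (E1), we can pass to a subsequence such that $m_j>j$ and

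$$
\sum_{m=m_j-j}^{m_j}\ \sum_{n\in I_m}\varepsilon_n^\nu\le2^{-j}.
$$

Let $Z$ be the union of all the blocks appearing in these sums. Let $\{x_n'\}$ be generated by (3.2) with the same errors for $n\in Z$ and zero errors otherwise. These errors are of class $(\nu,\{2\varepsilon_n\mathbf 1_Z(n)\})$, and $\sum_{n\in Z}\varepsilon_n^\nu<\infty$. So $x_n'\to q$ almost surely by (a), and $\sup_n\mathbb E\|x_n'\|<\infty$ as above.

For $n\in Z$, nonexpansiveness gives

$$
\|x_{n+1}-x_{n+1}'\|\le(1-(1-\rho)\alpha_n)\|x_n-x_n'\|.\tag{4.13}
$$

Iterating from $\min I_{m_j-j}$ to $n_j$, we find $\mathbb E\|x_{n_j}-x_{n_j}'\|=O(e^{-(1-\rho)j})$. Thus $x_{n_j}\to q$ in probability, a contradiction. ∎

Taking $s=1$ and $\varepsilon_n=0$ gives the deterministic case.

**Corollary 4.1.** *Let $X$ be uniformly convex with a uniformly Gâteaux differentiable norm. For every admissible problem, under (3.1) and Assumption 4.1, the sequence (1.1) converges strongly to $q$.*

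Because the weights may tend to zero, the observation noise need not decay.

**Corollary 4.2.** *In the setting of Theorem 4.1, let $1<p\le s$. Suppose that the only error is $e_{n,6}=(\gamma_n+\delta_n)\omega_n$, where the $\omega_n$ are martingale differences with uniformly bounded conditional $p$th moments. If $\sum(\gamma_n+\delta_n)^p<\infty$, then $x_n\to q$ almost surely.*

*Proof.* We can take $\varepsilon_n$ to be a constant multiple of $\gamma_n+\delta_n$. Then $\sum\varepsilon_n^\nu<\infty$. ∎

One possible choice is $\gamma_n=\delta_n=1/(n+3)$ and $\alpha_n=1/((n+3)\log(n+3))$.

**Remark 4.1.** Bias can also be allowed. Add to the errors arbitrary vectors $b_{n,j}$ with $\sum_{n\in I_m}\|b_{n,j}\|\to0$ almost surely. The distance between the old and new iterates satisfies (4.13) with the extra term $\sum_j\|b_{n,j}\|$, so it tends to zero by Lemma 2.5. This covers both summable bias and bias of order $o(\alpha_n)$.

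## 5 Necessity of the convergence criteria

In this section, we say that (3.2) *always converges* in a given mode if $\|x_n-q\|\to0$ in that mode for every admissible problem in $X$, every $x_0\in C$ and all errors of class $(p,\{\varepsilon_n\})$.

**Theorem 5.1.** *Let $X$ be a nonzero uniformly convex and 2-uniformly smooth space, with $s=2$, or an infinite-dimensional $L_s$ space, with $1<s<2$. Fix parameters satisfying (3.1), an exponent $p\in[1,\infty]$ and numbers $\varepsilon_n\ge0$.*

*(a) The scheme (3.2) always converges almost surely if and only if Assumption 4.1 and (E1)–(E3) hold.*

*(b) It always converges in probability if and only if Assumption 4.1 and (E1) hold.*

*Proof.* Sufficiency is Theorem 4.1. For necessity, take $C=X$ and $B_1=B_2=0$, and fix a unit vector $b$.

We first use zero errors, which belong to every class. For $T_k=I$, $A=0$, $f(x)=x/2$ and $x_0=b$, we have $q=0$ and $x_n=\prod_{k<n}(1-\alpha_k/2)\,b$. Hence $\sum\alpha_n=\infty$.

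Next let $f\equiv b$ and $x_0=0$. Consider two problems: $T_k\equiv0$ with $A=0$, and $T_k=I$ with $A=\{0\}\times X$. In both, $F=\{0\}$ and $x_n=t_nb$, where $t_n\ge0$ and

$$
t_{n+1}=\alpha_n+(1-\alpha_n-a_n)t_n.
$$

Here $a_n=\lambda_0a_{1,n}$ in the first problem and $a_n=a_{2,n}$ in the second. Since $t_n\to0$ and $t_{n+1}\ge\alpha_n$, we get $\alpha_n\to0$. Summing the recursion over $H(n,h)$ gives $\sum_{k\in H(n,h)}a_kt_k\to h$. As $t_k\to0$, this forces $\sum_{k\in H(n,h)}a_k\to\infty$. So Assumption 4.1 holds.

Now take $T_k=I$, $A=0$, $f=0$ and $x_0=0$. Let the only errors be independent symmetric vectors $e_n=e_{n,6}$. Then $q=0$ and $x_{n+1}=(1-\alpha_n)x_n+e_n$. With $k_m=\min I_m$, put

$$
Z_m=x_{k_{m+1}}-\prod_{n\in I_m}(1-\alpha_n)\,x_{k_m}=\sum_{n\in I_m}c_ne_n,\qquad c_n=\prod_{k\in I_m,\,k>n}(1-\alpha_k).
$$

The product over a whole block tends to $e^{-1}$, so $c_n\in[1/3,1]$ for large $m$. The $Z_m$ are independent, and they tend to zero in whichever of the two modes $x_n$ does. We make three choices of errors.

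*Gaussian errors.* Let $e_n=\kappa_p\varepsilon_ng_nb$, with $g_n$ standard normal and $\kappa_p>0$ small enough for the errors to be in the class. Then $Z_m$ is $b$ times a centered normal variable of variance at least $\kappa_p^2\Lambda_m/9$, for large $m$. Convergence in probability forces $\Lambda_m\to0$. Almost sure convergence and the second Borel–Cantelli lemma force

$$
\sum_m\mathbb P\big(|g_0|>c\Lambda_m^{-1/2}\big)<\infty\qquad(c>0).
$$

Since $\inf_{t\ge0}e^{t^2}\mathbb P(|g_0|>t)>0$, this gives (E2).

*Rare jumps, for $p<\infty$.* Put $\pi_n=\min\{1,\varepsilon_n^p\}$. Let $e_n$ equal each of $\pm b$ with probability $\pi_n/2$, and zero otherwise. Almost sure convergence implies $e_n\to0$ almost surely. Hence $\sum\pi_n<\infty$, which is (E3). Under convergence in probability, Lévy's inequality for independent symmetric summands gives, for large $m$,

$$
1-\prod_{n\in I_m}(1-\pi_n)=\mathbb P\Big(\max_{n\in I_m}\|c_ne_n\|>\tfrac14\Big)\le2\,\mathbb P\big(\|Z_m\|>\tfrac14\big)\to0.
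$$

Hence $\sum_{n\in I_m}\varepsilon_n^p\to0$.

*Disjoint errors, for $X=L_s$.* Let $e_n=\pm\varepsilon_nb_n$, with fair signs and disjointly supported unit vectors $b_n$. Then $\|Z_m\|^s\ge3^{-s}\sum_{n\in I_m}\varepsilon_n^s$ for large $m$, so these sums tend to zero.

Condition (E1) follows from the second choice if $\nu=p$, from the first if $\nu=2$, and from the third if $\nu=s<2$. ∎

The last choice uses infinitely many directions. With a nonlinear mapping, the exponent $s$ is already needed in the plane.

**Theorem 5.2.** *Let $X=\mathbb R^2$ with the $\ell_s$ norm, $1<s<2$. If (3.1) holds and $\liminf\gamma_n>0$, then the equivalence in Theorem 5.1(a) holds in $X$.*

*Proof.* In view of the preceding proof, it remains to show that $\sum_{n\in I_m}\varepsilon_n^s\to0$ is necessary. Take $C=X$, $A=B_1=B_2=0$, $f=0$ and $x_0=0$. Let $T_0x=(\|x\|,0)$, which is nonexpansive, and $T_k=I$ for $k\ge1$. Then $q=0$.

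Let the only errors be $e_{n,6}=(0,\pm\varepsilon_n)$, with independent fair signs. Writing $x_n=(t_n,t_n')$, we have $t_n\ge0$ and

$$
t_{n+1}=(1-\alpha_n)t_n+\lambda_0\gamma_n(\|x_n\|-t_n),\qquad t_{n+1}'=(1-\alpha_n-\lambda_0\gamma_n)t_n'\pm\varepsilon_n.
$$

Suppose that $x_n\to0$ for even one choice of signs. Summing the first identity over $I_m$ gives $\sum_{n\in I_m}(\|x_n\|-t_n)\to0$. When $\|x_n\|\le1$,

$$
|t_n'|^s=\|x_n\|^s-t_n^s\le s(\|x_n\|-t_n).
$$

Thus $\sum_{n\in I_m}|t_n'|^s\to0$. The second identity gives $\varepsilon_n\le|t_n'|+|t_{n+1}'|$, and the assertion follows. ∎

**Remark 5.1.** These results compare with earlier work as follows.

(a) Corollary 4.1 contains both conclusions of [3, Theorem 4.1], because conditions (i) and (ii) there imply Assumption 4.1. It removes the requirement $\beta_n\equiv\beta$, all difference conditions, the bounds keeping $\beta_n$ and $\sigma_n$ away from $0$ and $1$, and the bound $\sup\lambda_n<1$. For exact evaluations with $\gamma_n,\delta_n$ bounded below, such relaxations are within the reach of the method of [4]. The contribution here lies in the exact error criteria and in their validity under the weakest possible condition on the weights.

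(b) Let $\alpha_n=1/(n+1)$, assume Assumption 4.1(ii), and let $X$ be as in Theorem 5.1. Errors of size $\varepsilon_n=(n+1)^{-a}$ are always tolerated exactly when $a>1/\min\{p,s\}$. For finite variance and $s=2$, the threshold is $a>1/2$, whereas summability or $\varepsilon_n=o(\alpha_n)$ requires $a>1$.

(c) Square summability is not necessary. With the same weights, $s=2$ and sub-Gaussian errors, the condition $\varepsilon_n^2=o(1/(n\log\log n))$ gives $\Lambda_m=o(1/\log m)$, and hence almost sure convergence. If $\varepsilon_n^2\sim c/(n\log\log n)$ with $c>0$, then convergence in probability still holds, but almost sure convergence can fail.

(d) Let $\varphi$ be a convex function on a Hilbert space, with a minimizer and an $L$-Lipschitz gradient. The regularized stochastic gradient method

$$
x_{n+1}=x_n-h_n(\nabla\varphi(x_n)+l_nx_n+\omega_n),\qquad h_n,l_n>0,\quad h_n(L+l_n)\le1,
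$$

is a case of (3.2). Take $C=X$, $f=0$, $T_k=I$, $A=0$, $B_1=\nabla\varphi$, $\mu_1=1/L$, $B_2=0$, $\sigma_n=1$, $\beta_n=0$, $\alpha_n=h_nl_n$ and $\delta_n=Lh_n$. For unbiased noise with bounded conditional variance, Theorem 4.1 gives almost sure convergence to the minimizer of least norm whenever $l_n\to0$, $\sum h_nl_n=\infty$ and $\sum h_n^2<\infty$. The general almost sure result [11, Theorem 2.1] additionally assumes monotonicity of $l_n$ and a summability condition on the regularization path. It does allow random steps and variance growing with the objective, which are not treated here.

(e) Examining the iterates at times of small decrease is an idea familiar from Maingé [22] and from [4]. Step 4 is related to arguments for unrestricted products of mappings; see Dye and Reich [23].
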